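\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, fullpage}
\usepackage[round]{natbib}
\usepackage{algorithm, algpseudocode}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{obs}{Observation}
\newtheorem{coro}{Corollary}
\newtheorem{ex}{Example}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\nrm}[1]{\lVert #1 \rVert}

\title{A Global Guarantee for Robust Factored Markov Decision \\ Processes from Polynomially Many MILPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Wiesemann and Yue solve robust factored Markov decision processes (MDPs) through a bilinear program. They prove that a scheme based on mixed-integer linear programs (MILPs) reaches an approximate stationary point in finite time. Such a point can be far from optimal even if the basis functions represent the optimal value function exactly. We give a randomized scheme that has a global guarantee and solves only polynomially many MILPs of polynomial size. Suppose that the basis has the running intersection property and approximates the optimal value function within $\eta$, and let $\gamma$ be the discount factor. The scheme returns a feasible solution and a robust policy that are both within $16\eta/(1-\gamma)^2+\epsilon$ of optimal. Exponentially large action spaces add a term that measures the quality of a chosen policy family. Unless the polynomial hierarchy collapses, the exponent $2$ is optimal, and neither this additional term nor the running intersection property can be dropped.

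\textbf{Keywords:} Factored Markov decision processes; robust Markov decision processes; approximate linear programming.
\end{abstract}

\section{Introduction}

The state of a Markov decision process (MDP) often consists of many loosely interacting components. \emph{Factored MDPs} use this structure to describe exponentially large systems compactly \citep{BDG00}. A standard way to solve them is to restrict the value function to the span of a few basis functions and to solve the resulting approximate linear program (LP), see \citet{GKPV03}. If the span contains the constants and comes within $\eta$ of the optimal value function in the maximum norm, this LP overestimates the optimal expected total reward by at most $2\eta/(1-\gamma)$, where $\gamma$ is the discount factor \citep{dFVR03}.

\citet{LWY24} solve the approximate LP by cutting planes, each of which is found by a mixed-integer linear program (MILP). They extend the method to \emph{robust factored MDPs} (RFMDPs), in which an adversarial nature selects the transition probabilities. The LP then turns into a bilinear program, and their guarantee becomes local. Their Theorem~6 states that the method terminates in finite time with a feasible point. Under an irreducibility assumption, this point lies within $\mathcal{O}(\epsilon^\tau)$ of a stationary point, where $\epsilon$ is the tolerance and $\tau \in (0,1)$ depends on the instance. The theorem bounds neither the objective value nor the loss of the resulting policy, and its proof allows one iteration for every state-action pair.

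In this paper, we replace stationarity with a global error bound and finite termination with a polynomial bound on the number of MILPs. If two value functions differ substantially, then at least one of them violates the Bellman equation at a state where they differ most. The running intersection property, which \citet{LWY24} use to represent nature's problem, lets us find that state in polynomial time. Each value function therefore defines a cut that tests all other value functions, each at its own state. We show that randomly selected cuts of this type make geometric progress.

Our contributions are the following.
\begin{enumerate}
\item[\emph{(i)}] With polynomially many MILPs, we compute a feasible solution of the bilinear program and a policy that are both within $16\eta/(1-\gamma)^2+\epsilon$ of optimal (Theorem~\ref{thm:main}). If greedy actions cannot be computed in polynomial time, the bound also contains the error of the best member of a policy family. No irreducibility is needed, and the result extends to factored ambiguity sets.
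\item[\emph{(ii)}] We prove that the powers of $1/(1-\gamma)$ in our bounds are optimal among methods that solve polynomially many MILPs, unless the polynomial hierarchy collapses (Theorem~\ref{thm:exponents}).
\item[\emph{(iii)}] Under the same proviso, we prove that neither the running intersection property nor our condition on the actions can be dropped, even if $\eta=0$. We also show that derandomizing our result would yield new circuit lower bounds (Theorem~\ref{thm:assumptions}).
\end{enumerate}
These are complexity results. Our MILPs come from a generic encoding and are much larger than those of \citet{LWY24}, and we have not tested them numerically.

Several other works study RFMDPs. \citet{DBCS11} formulate multilinear programs and solve them locally. \citet{SAP26} derive exact reformulations and relaxations of nature's problem for use in value iteration over the full state space, and they point out that existing basis function methods do not bound the performance of their policies. \citet{WDLH26} certify lower bounds for decoupled agents but optimize the policy heuristically. For listed state spaces, \citet{SP26} solve $(s,a)$-rectangular polyhedral robust MDPs exactly in polynomial time, which is exponential in the size of an RFMDP. Approximate dynamic programming for robust MDPs and games requires a projected Bellman operator to contract \citep{TMX14} or all iterates to be well approximated \citep{PSPP15}, whereas $\eta$ concerns the optimal value function alone. \citet{PZ10} obtain global guarantees for non-robust MDPs from a bilinear program with variables for every state-action pair.

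Our proofs draw on several known ideas. \citet{CLY24} use the coordinate of largest difference to locate fixed points of contractions, with a number of queries that is polynomial in the dimension (here, the number of states). \citet{XJ21} compare value functions in pairs for statistical purposes. Shrinking a candidate set by sampling from it with an NP oracle goes back to \citet{BCGKT96}. \citet{Cai07} and \citet{FIKU08} apply this technique to succinct games, and \citet{GGKN25} study the related tournament problems. We sample by min-wise hashing \citep{BCFM00}. Our last reduction hides a bit string in a linear value function, an idea we take from \citet{KLLM22}.

Section~\ref{sec:model} defines the problem, and Section~\ref{sec:scheme} presents our scheme. Section~\ref{sec:factored} treats factored ambiguity sets, and Section~\ref{sec:lower} states the lower bounds. All proofs are in the e-companion.

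\textbf{Notation.} We write $\B=\{0,1\}$ and $[n]=\{1,\ldots,n\}$. The probability simplex over a finite set $\mathcal{X}$ is $\Delta(\mathcal{X})$, the indicator of a condition is $\mathbf{1}[\cdot]$, and $\nrm{\cdot}$ is the maximum norm.

\section{Robust Factored Markov Decision Processes}\label{sec:model}

We use the model of \citet{LWY24}.

\begin{defi}[RFMDP]
An RFMDP has a state space $\cS=\cS_1\times\cdots\times\cS_N$ with listed sub-state spaces, an action space $\cA\subseteq\B^A$ given by linear constraints and one feasible point, an initial product distribution $q$, and a discount factor $\gamma\in(0,1)$. It also has a binary feature map $\phi$ on $\cS\times\cA$ whose graph is given by mixed-integer linear constraints. The reward $r(s,a)$ is a sum of components. Each component, and each of the non-empty polytopes $\cP^n(s,a)\subseteq\Delta(\cS_n)$, $n\in[N]$, is tabulated as a function of a few entries of $\phi(s,a)$.
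\end{defi}

The \emph{non-factored} ambiguity set $\cP(s,a)$ consists of all distributions on $\cS$ whose $n$-th marginal lies in $\cP^n(s,a)$ for every $n$. The \emph{factored} ambiguity set keeps only the product distributions among them. In either case we define, for $v:\cS\to\mathbb{R}$,
\[
Q_v(s,a)=r(s,a)+\gamma\min_{p\in\cP(s,a)}p^\top v
\qquad\text{and}\qquad
(Tv)(s)=\max_{a\in\cA}Q_v(s,a).
\]
For all $v,v'$ and $(s,a)$, these definitions give
\begin{equation}\label{eq:lip}
Q_v(s,a)-Q_{v'}(s,a)\;\le\;\gamma\max_{s'\in\cS}\,[v(s')-v'(s')].
\end{equation}
The optimal worst-case value function $V^\star$ is the unique fixed point of $T$. The worst-case value function $V^\pi$ of a policy $\pi:\cS\to\cA$ is the unique solution of $v(s)=Q_v(s,\pi(s))$, $s \in \cS$ \citep{Iye05,NEG05}. A policy is \emph{greedy} for $v$ if $\pi(s)$ maximizes $Q_v(s,\cdot)$ for all $s$.

We fix linearly independent basis functions $\nu_1,\ldots,\nu_K$ and write $v_w=\sum_k w_k\nu_k$. We assume that $v_{w^{\mathbf 1}}\equiv1$ for some $w^{\mathbf 1}$. Each $\nu_k$ is tabulated over the sub-states in its \emph{scope} $\mathcal{N}_k\subseteq[N]$. All data are rational, and $\Lambda$ denotes their total bit length.

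\begin{defi}[Running Intersection Property]
The basis has the \emph{running intersection property} (RIP) if, in some order, every $k>1$ has a $k'<k$ with $\mathcal{N}_k\cap(\mathcal{N}_1\cup\cdots\cup\mathcal{N}_{k-1})\subseteq\mathcal{N}_{k'}$.
\end{defi}

The RIP restricts only the basis. Through $\phi$, the rewards and transitions may still depend on the entire state. Problem~(5) of \citet{LWY24} is the bilinear program
\begin{equation}\label{eq:blp}
\begin{array}{l@{\quad}l}
\displaystyle\mathop{\text{minimize}}_{w,\,p} & F(w)=q^\top v_w\\[2mm]
\text{subject to} & v_w(s)\ge r(s,a)+\gamma\,p_{sa}^\top v_w,\quad p_{sa}\in\cP(s,a)\qquad\forall(s,a)\in\cS\times\cA.
\end{array}
\end{equation}
Let $F^\star$ be its optimal value. We call $w$ \emph{feasible} if some $p$ completes it to a feasible solution, that is, if $v_w\ge Tv_w$. We measure the quality of the basis by
\[
\eta=\min_{w\in\mathbb{R}^K}\nrm{v_w-V^\star}.
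\]
The following standard facts turn an approximation of $V^\star$ into a feasible solution and a policy.

\begin{obs}\label{obs:shift}
For $v:\cS\to\mathbb{R}$, let $c(v)=(1-\gamma)^{-1}\max_{s,a}\,[Q_v(s,a)-v(s)]$ and $\hat v=v+c(v)$. Then $\hat v\ge T\hat v$ and $\hat v\ge V^\star$. Moreover, for every policy $\pi$ that is greedy for $v$, both $\nrm{\hat v-V^\star}$ and $\nrm{V^\star-V^\pi}$ are at most $2\nrm{v-V^\star}/(1-\gamma)$.
\end{obs}

Every feasible $w$ satisfies $v_w \ge V^\star$, so we have $q^\top V^\star\le F^\star\le q^\top V^\star+2\eta/(1-\gamma)$. Stationary points of~\eqref{eq:blp}, by which we mean Karush-Kuhn-Tucker points, obey no such bound.

\begin{ex}[A Poor Stationary Point]\label{ex:bad}
Let $\gamma>1/2$, and consider the states $\{-1,0,1\}$ with uniform $q$ and a single action. State $s=\pm1$ earns $s/2$, persists with probability $1/(2\gamma)$ and otherwise moves to $0$. State $0$ earns $\gamma$, and nature may choose any successor distribution. The chain is irreducible if nature chooses the uniform one. Let $v_w(s)=w_0+w_1s$. Since $V^\star(s)=s$, we have $\eta=F^\star=0$. Problem~\eqref{eq:blp} minimizes $w_0$ subject to
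\[
(1-\gamma)w_0\;\ge\;\max\big\{|1-w_1|/2,\;\gamma(1+\mu w_1)\big\},
\]
where $\mu\in[-1,1]$ is the mean of nature's distribution. For $\mu=1$, the best weights are
\[
w_1=-\frac{2\gamma-1}{2\gamma+1}\qquad\text{and}\qquad w_0=\frac{2\gamma}{(2\gamma+1)(1-\gamma)}>\frac1{2(1-\gamma)}.
\]
Since $w_1<0$, the choice $\mu=1$ is in turn a worst case for these weights. The point is therefore stationary (Lemma~\ref{lem:kkt} in the e-companion).
\end{ex}

\section{Pairwise Cutting Scheme}\label{sec:scheme}

Throughout this section, the ambiguity set is non-factored and the basis has the RIP. We call a function \emph{efficiently computable} if it can be computed in time polynomial in $\Lambda$ and the length of its input, where each evaluation of $\phi$ counts as one step.

\subsection{Candidates and Conflicts}

Our scheme searches over weights and policies jointly.

\begin{defi}[Policy Family]
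A \emph{policy family} is a set of policies $\pi_\theta$, $\theta\in\B^d$, such that $(\theta,s)\mapsto\pi_\theta(s)$ is efficiently computable. Its \emph{error} is
\[
\delta=\min_{\theta\in\B^d}\;\max_{s\in\cS}\;\big[V^\star(s)-Q_{V^\star}(s,\pi_\theta(s))\big].
\]
\end{defi}

Examples include priority rules, decision trees and all Boolean circuits of a given size. The best member of the family need not be known. Lookup tables always give $\delta=0$, at the price of an exponentially large $d$. No family is needed if a greedy action for $v_w$ is efficiently computable from $(w,s)$. We call this the \emph{greedy case} and set $d=\delta=0$. By Proposition~\ref{prop:milp} below, it includes all instances whose actions are listed.

Fix a tolerance $\epsilon\in(0,1)$. It suffices to consider weights on a grid.

\begin{obs}\label{obs:grid}
In polynomial time one can compute $b\le\mathrm{poly}(\Lambda)+\log_2(1/\epsilon)$ and the description of a uniform grid $\mathcal{W}\subseteq\mathbb{Q}^K$ with $2^b$ values per coordinate such that some $w^\star\in\mathcal{W}$ satisfies $\nrm{v_{w^\star}-V^\star}\le\eta+(1-\gamma)^2\epsilon/16$.
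\end{obs}

A \emph{candidate} is an element $u=(w,\theta)$ of $\cU=\mathcal{W}\times\B^d$, which we identify with $\B^L$ for $L=Kb+d$. We write $v_u=v_w$, $Q_u=Q_{v_w}$ and $\pi_u=\pi_\theta$. In the greedy case, $\pi_u$ is the greedy policy for $v_w$. For two candidates $u,u'$ we let
\[
s_{uu'}\in\mathop{\arg\max}_{s\in\cS}\,[v_u(s)-v_{u'}(s)]\qquad\text{and}\qquad a_{uu'}=\pi_u(s_{uu'}),
\]
with ties broken by the deterministic procedure in the proof of Proposition~\ref{prop:milp}. The Bellman error of $u$ that is exposed by $u'$ is
\[
e(u,u')=\max\big\{v_u(s_{uu'})-Q_u(s_{uu'},a_{uu'}),\;\;Q_u(s_{u'u},a_{u'u})-v_u(s_{u'u})\big\}.
\]
Thus, where $u$ claims a higher value than $u'$, it must support the claim with its own action. Where it claims a lower value, it must withstand the action of $u'$.

Given a set $\cC\subseteq\cU$ of cuts, we define $\rho_\cC(u)=\max(\{0\}\cup\{e(u,u'):u'\in\cC\})$ and the set of \emph{conflicts}
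\[
\cY(\cC)=\Big\{(u_1,u_2)\in\cU^2\,:\,(1-\gamma)\nrm{v_{u_1}-v_{u_2}}>2\rho_\cC(u_1)+2\rho_\cC(u_2)\Big\}.
\]
A conflict is a pair of candidates whose distance is not yet explained by their exposed errors. The set $\cY(\cC)$ shrinks as $\cC$ grows. For a pair $P\in\cU^2$, let $\cC+P$ result from adding both members of $P$ to $\cC$. Of any two conflicts, at least one resolves the other.

\begin{prop}\label{prop:pair}
For all $\cC\subseteq\cU$ and all $P,P'\in\cU^2$, not necessarily distinct, we have $P\notin\cY(\cC+P')$ or $P'\notin\cY(\cC+P)$.
\end{prop}

A uniformly random conflict therefore resolves at least half of all conflicts on average. Algorithm~\ref{alg:main} imitates such a draw by minimizing a random objective.

\begin{algorithm}[tb]
\caption{Pairwise Cutting Scheme for Problem~\eqref{eq:blp}}\label{alg:main}
\begin{algorithmic}[1]
\State Set $\cC=\emptyset$.
\Loop
\State Draw $M\in\B^{(2L+1)\times2L}$ and $m\in\B^{2L+1}$ uniformly at random. For $P\in\cU^2=\B^{2L}$, let $h(P)$ be the integer with binary digits $(MP+m)\bmod2$.
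\State \textbf{Master Problem:} Minimize $h(P)$ over $P\in\cY(\cC)$.
\State If the problem is infeasible, leave the loop. Otherwise, replace $\cC$ with $\cC+P$ for a minimizer $P$.
\EndLoop
\State \textbf{Selection Problem:} Find a minimizer $\bar u=(\bar w,\bar\theta)$ of $\rho_\cC$ over $\cU$.
\State \textbf{Shift Problem:} Compute $c(v_{\bar w})$ as in Observation~\ref{obs:shift}.
\State \textbf{Output:} $\bar w$ and $\hat w=\bar w+c(v_{\bar w})\cdot w^{\mathbf 1}$.
\end{algorithmic}
\end{algorithm}

\subsection{Solution of the Master Problem}

Although $\cY(\cC)$ is defined through maximizations over $\cS$, it has a compact description.

\begin{prop}\label{prop:milp}
The quantities $Q_{v_w}(s,a)$, $s_{uu'}$, $\nrm{v_u-v_{u'}}$ and $e(u,u')$ are efficiently computable. The master, selection and shift problems can each be solved by one MILP that is constructed in time polynomial in $\Lambda$, $L$ and $|\cC|$.
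\end{prop}

\subsection{Global Guarantee}

We can now state our main result. Algorithm~\ref{alg:main} does not need to know $\eta$ or $\delta$.

\begin{thm}[Global Guarantee]\label{thm:main}
Algorithm~\ref{alg:main} terminates for every outcome of its random choices. With
\[
E=\frac{16\eta+8\delta}{(1-\gamma)^2}+\epsilon,
\]
its output always has the following properties.
\begin{enumerate}
\item[\emph{(i)}] $\nrm{v_{\bar w}-V^\star}\le(8\eta+4\delta)/(1-\gamma)+\epsilon$.
\item[\emph{(ii)}] The weights $\hat w$ are feasible, and $V^\star\le v_{\hat w}\le V^\star+E$. In particular, $F^\star\le F(\hat w)\le F^\star+E$.
\item[\emph{(iii)}] Every policy $\pi$ that is greedy for $v_{\hat w}$ satisfies $V^\pi\ge V^\star-E$.
\end{enumerate}
For every $\alpha\in(0,1)$, the algorithm solves at most $23L+16\ln(1/\alpha)+4$ MILPs with probability at least $1-\alpha$. The $t$-th MILP has size polynomial in $\Lambda$, $d$, $\log(1/\epsilon)$ and $t$.
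\end{thm}

If $\eta=\delta=0$, the scheme thus solves the non-convex problem~\eqref{eq:blp} to global $\epsilon$-optimality. Stationarity can be obtained as well, through a post-processing step for which we only claim finite termination.

\begin{coro}\label{cor:kkt}
Starting from $\hat w$, finitely many alternating minimizations over $p$ and $w$ yield an exact stationary point $(w,p)$ of problem~\eqref{eq:blp} with $F(w)\le F^\star+E$.
\end{coro}

\section{Factored Ambiguity Sets}\label{sec:factored}

\citet{LWY24} approximate factored ambiguity sets by a lift, and their Theorem~8 shows that this lift can lose almost all of the attainable reward. Our analysis uses only inequality~\eqref{eq:lip} and the efficient computability of $Q_{v_w}$, so it applies to these non-convex sets directly. Assume that the vertices of the polytopes $\cP^n(s,a)$ are listed. Let $\Gamma$ bound the number of ways to choose one vertex for each $n\in\mathcal{N}_k$, over all $k$ and $(s,a)$.

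\begin{coro}\label{cor:factored}
Under the RIP, Theorem~\ref{thm:main} holds for factored ambiguity sets, with MILP sizes that are also polynomial in $\Gamma$.
\end{coro}

If the scopes have bounded cardinality, then $\Gamma$ is polynomial in $\Lambda$.

\section{Complexity Lower Bounds}\label{sec:lower}

We call an algorithm \emph{MILP-efficient} if it succeeds with probability at least $2/3$ and runs in time polynomial in $\Lambda$, $1/(1-\gamma)$ and $1/\epsilon$, where solving an MILP counts as one step. Such an algorithm can be simulated with an NP oracle. A truncated run of Algorithm~\ref{alg:main} is MILP-efficient whenever $d$ is polynomial. Recall that the inclusion $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$ would collapse the polynomial hierarchy. The results below hold for both types of ambiguity sets.

\begin{thm}[Optimality of the Exponents]\label{thm:exponents}
Fix $\xi\in(0,1]$, a polynomial $g$ and one of the following requirements on weights $w$.
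\begin{enumerate}
\item[\emph{(i)}] $\nrm{v_w-V^\star}\le g(\Lambda)\,\eta/(1-\gamma)^{1-\xi}+\epsilon$.
\item[\emph{(ii)}] The weights are feasible, and $F(w)\le F^\star+g(\Lambda)\,\eta/(1-\gamma)^{2-\xi}+\epsilon$.
\item[\emph{(iii)}] Some greedy policy $\pi$ for $v_w$ satisfies $\nrm{V^\star-V^\pi}\le g(\Lambda)\,\eta/(1-\gamma)^{2-\xi}+\epsilon$.
\end{enumerate}
If an MILP-efficient algorithm meets the requirement on all RFMDPs with listed actions and a basis with the RIP, then $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$.
\end{thm}

In particular, solving~\eqref{eq:blp} to global optimality on all instances is out of reach for MILP-efficient algorithms unless the hierarchy collapses. For a known kernel, in contrast, the ellipsoid method solves the approximate LP with polynomially many MILPs and attains the error $2\eta/(1-\gamma)$. The second factor $1/(1-\gamma)$ in Theorem~\ref{thm:main}\emph{(ii)} is therefore caused by the ambiguity.

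We next examine our hypotheses. The \emph{realizable value problem} asks for $q^\top V^\star$ up to an error of $1/2$, under the promise that $\eta=0$. Theorem~\ref{thm:main} solves it if the actions are listed and the basis has the RIP.

\begin{thm}[Role of the Hypotheses]\label{thm:assumptions}
Consider MILP-efficient algorithms for the realizable value problem.
\begin{enumerate}
\item[\emph{(i)}] If one exists for bases with the RIP and general action spaces, then $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$.
\item[\emph{(ii)}] If one exists for listed actions and general bases with $|\mathcal{N}_k|\le4$, then $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$.
\item[\emph{(iii)}] If a deterministic one exists for listed actions and bases with the RIP, then the minimum of a linear order on $\B^n$, given by a comparison circuit, can be found in deterministic polynomial time with an NP oracle.
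\end{enumerate}
\end{thm}

\citet{KP24} reduce the range avoidance problem to finding such a minimum or a violation of the order axioms, and an NP oracle finds the latter. \citet{Kor21} shows that a deterministic polynomial-time algorithm for range avoidance with an NP oracle implies that $\mathrm{E}^{\mathrm{NP}}$ requires circuits of size $2^{\Omega(n)}$. Derandomizing Theorem~\ref{thm:main} would thus prove this lower bound, which to our knowledge is open; see \citet{RW26} for recent progress.

\newpage
\section*{E-Companion A: Proofs of the Upper Bounds}

\noindent\textbf{Proof of Observation~\ref{obs:shift}.}
Write $c=c(v)$. We have $T\hat v=Tv+\gamma c\le v+(1-\gamma)c+\gamma c=\hat v$. Iterating the monotone contraction $T$ gives $\hat v\ge V^\star$. Let $D=\nrm{v-V^\star}$. By~\eqref{eq:lip} we have $\nrm{Tv-v}\le(1+\gamma)D$, and hence
\[
\hat v-V^\star\le D+\frac{(1+\gamma)D}{1-\gamma}=\frac{2D}{1-\gamma}.
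\]
If $\pi$ is greedy for $v$, then
\[
V^\star(s)-V^\pi(s)=\big[(TV^\star)(s)-(Tv)(s)\big]+\big[Q_v(s,\pi(s))-Q_{V^\pi}(s,\pi(s))\big].
\]
Thus $\nrm{V^\star-V^\pi}\le\gamma D+\gamma(D+\nrm{V^\star-V^\pi})$, which gives the last claim.
\qed

\medskip
\noindent\textbf{Proof of Observation~\ref{obs:grid}.}
From the tables we compute positive bounds $R\ge\max_{s,a}|r(s,a)|$ and $\bar\nu\ge\max_k\nrm{\nu_k}$. Let $\nu=(\nu_1,\ldots,\nu_K)^\top$ and $G=\mathbb{E}[\nu(s)\nu(s)^\top]$ for a uniformly distributed state $s$. Each entry of $G$ involves only two scopes, so $G$ is computable in polynomial time. It is invertible because the basis is linearly independent. (This also gives $w^{\mathbf 1}=G^{-1}\mathbb{E}[\nu(s)]$.)

Let $w^\circ$ attain $\eta$. Since $\eta\le\nrm{V^\star}$, we have $\nrm{v_{w^\circ}}\le2R/(1-\gamma)$. The identity $w^\circ=G^{-1}\mathbb{E}[\nu(s)v_{w^\circ}(s)]$ then gives
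\[
\nrm{w^\circ}\le B:=\frac{2R\bar\nu}{1-\gamma}\sum_{k,l}|(G^{-1})_{kl}|,
\]
and $B$ has polynomial bit length. Let $b$ be the least positive integer with $2^{1-b}BK\bar\nu\le(1-\gamma)^2\epsilon/16$, and set $\mathcal{W}=\{-B+2^{1-b}Bj:j=0,\ldots,2^b-1\}^K$. Rounding $w^\circ$ to this grid changes each weight by at most $2^{1-b}B$, which proves the claim.
\qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:pair}.}
We first show that all candidates $u,u'$ satisfy
\begin{equation}\label{eq:duel}
e(u,u')+e(u',u)\;\ge\;(1-\gamma)\nrm{v_u-v_{u'}}.
\end{equation}
By symmetry, we may assume that $\nrm{v_u-v_{u'}}=v_u(s)-v_{u'}(s)$ for $s=s_{uu'}$. With $a=a_{uu'}$, the definition of $e$ gives
\[
e(u,u')\ge v_u(s)-Q_u(s,a)\qquad\text{and}\qquad e(u',u)\ge Q_{u'}(s,a)-v_{u'}(s).
\]
Adding these inequalities and applying~\eqref{eq:lip} proves~\eqref{eq:duel}.

Now let $P=(u_1,u_2)$ and $P'=(u'_1,u'_2)$, and set $D=\nrm{v_{u_1}-v_{u_2}}$ and $D'=\nrm{v_{u'_1}-v_{u'_2}}$. By the triangle inequality, $\sum_{i,j\in[2]}\nrm{v_{u_i}-v_{u'_j}}$ is at least $2D$ and at least $2D'$, hence at least $D+D'$. Therefore
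\[
2\sum_{i\in[2]}\rho_{\cC+P'}(u_i)+2\sum_{j\in[2]}\rho_{\cC+P}(u'_j)
\;\ge\;\sum_{i,j\in[2]}\big[e(u_i,u'_j)+e(u'_j,u_i)\big]
\;\ge\;(1-\gamma)(D+D'),
\]
where the first inequality uses the definition of $\rho$ and the second uses~\eqref{eq:duel}. If both $P\in\cY(\cC+P')$ and $P'\in\cY(\cC+P)$ held, the left-hand side would be strictly smaller than the right-hand side.
\qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:milp}.}
A sum of tables with scopes $\mathcal{N}_1,\ldots,\mathcal{N}_K$ can be maximized by non-serial dynamic programming \citep{BB72}. For $k=K,\ldots,2$, we maximize table $k$ over the sub-states that occur in no earlier scope. By the RIP, the result can be added to an earlier table without enlarging its scope. We then maximize table $1$ and backtrack, always taking the first maximizer. This computes $s_{uu'}$ and $s_{u'u}$, and thus $\nrm{v_u-v_{u'}}$, in polynomial time.

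Next, consider distributions $p_k$ on $\prod_{n\in\mathcal{N}_k}\cS_n$, $k\in[K]$, whose marginals agree on all pairwise intersections of scopes and whose one-dimensional marginals lie in the sets $\cP^n(s,a)$. Under the RIP, the minimum of $\sum_kw_k\,p_k^\top\nu_k$ over these distributions equals $\min_{p\in\cP(s,a)}p^\top v_w$ \citep[Observation~1]{LWY24}. Once $\phi(s,a)$ is known, this is an LP of polynomial size. Hence $Q_{v_w}(s,a)$ is efficiently computable, and so is $e(u,u')$.

Each of the three problems thus optimizes an efficiently computable rational function over an efficiently decidable set of bit strings. If $2^J$ bounds the denominators of the function values, then distinct values differ by at least $2^{-2J}$. Multiplying by $2^{2J}$ and rounding down therefore gives an integer objective with the same optimizers.

We unroll the computation into a circuit of polynomial size that consists of Boolean gates and $\phi$-gates. A fixed state-action pair replaces any invalid input to a $\phi$-gate. Each Boolean gate is described by a binary variable and a constant number of linear inequalities. Each $\phi$-gate is described by a fresh copy of the constraints that define $\phi$. These constraints determine all gate values from the input bits. We finally require the feasibility bit to be $1$ and optimize the objective, which is linear in its binary digits. The unrounded value can be read from the gates.
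\qed

\medskip
The proof of Theorem~\ref{thm:main} uses a standard property of pairwise independent hashing.

\begin{lem}\label{lem:hash}
Let $\cY\subseteq\B^{2L}$ have $Y\ge1$ elements, and draw $h$ as in Algorithm~\ref{alg:main}. Each $P\in\cY$ is the unique minimizer of $h$ on $\cY$ with probability at least $1/(8Y)$.
\end{lem}

\noindent\textbf{Proof.}
The values of $h$ are pairwise independent and uniform on $\{0,\ldots,Z-1\}$, where $Z=2^{2L+1}\ge2Y$. The threshold $\tau=\lfloor Z/(2Y)\rfloor$ satisfies $1/(4Y)\le\tau/Z\le1/(2Y)$. The event $h(P)<\tau$ thus has probability at least $1/(4Y)$. Conditional on it, the union bound shows that some other $P'\in\cY$ has $h(P')<\tau$ with probability at most $1/2$.
\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
We first bound the number of iterations and then analyze the output.

Proposition~\ref{prop:pair} with $P=P'$ shows that each iteration removes the selected conflict, so the algorithm terminates. Consider an iteration with $Y=|\cY(\cC)|\ge1$. Applying the proposition to all pairs of conflicts gives
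\[
\sum_{P\in\cY(\cC)}\big|\cY(\cC)\setminus\cY(\cC+P)\big|\;\ge\;\binom Y2+Y\;\ge\;\frac{Y^2}2.
\]
By Lemma~\ref{lem:hash}, the iteration removes at least $Y/16$ conflicts in expectation. There are at most $4^L$ conflicts initially. By Markov's inequality, a conflict remains after $t$ iterations with probability at most $4^L(15/16)^t\le4^L\exp(-t/16)$. This is at most $\alpha$ for $t=\lceil23L+16\ln(1/\alpha)\rceil$. The infeasible master problem, the selection problem and the shift problem add three MILPs. The size bound follows from Proposition~\ref{prop:milp} and Observation~\ref{obs:grid}.

To analyze the output, let $\eta'=\eta+(1-\gamma)^2\epsilon/16$ and $\beta=(1+\gamma)\eta'+\delta$. Let $u^\star$ consist of the weights $w^\star$ from Observation~\ref{obs:grid} and a parameter $\theta$ that attains $\delta$. By~\eqref{eq:lip}, the quantity $v_{u^\star}(s)-Q_{u^\star}(s,a)$ differs from $V^\star(s)-Q_{V^\star}(s,a)$ by at most $(1+\gamma)\eta'$. The latter quantity is non-negative, and it is at most $\delta$ for $a=\pi_\theta(s)$. For all $(s,a)$ we thus have
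\[
Q_{u^\star}(s,a)-v_{u^\star}(s)\le\beta\qquad\text{and}\qquad v_{u^\star}(s)-Q_{u^\star}(s,\pi_{u^\star}(s))\le\beta.
\]
In the greedy case, both inequalities follow with $\delta=0$ from $\nrm{v_{u^\star}-Tv_{u^\star}}\le(1+\gamma)\eta'$. In either case, $\rho_\cC(u^\star)\le\beta$ for every $\cC$.

At termination, $(\bar u,u^\star)$ is not a conflict, and $\rho_\cC(\bar u)\le\rho_\cC(u^\star)$. Hence $(1-\gamma)\nrm{v_{\bar u}-v_{u^\star}}\le4\beta$, and
\[
\nrm{v_{\bar w}-V^\star}\;\le\;\eta'+\frac{4\beta}{1-\gamma}\;=\;\frac{(5+3\gamma)\eta'+4\delta}{1-\gamma}\;\le\;\frac{8\eta+4\delta}{1-\gamma}+\frac{(1-\gamma)\epsilon}2\;=\;\frac{(1-\gamma)E}2.
\]
This proves \emph{(i)}. Statements \emph{(ii)} and \emph{(iii)} follow from Observation~\ref{obs:shift}, since $F^\star\ge q^\top V^\star$ and since $v_{\bar w}$ and $v_{\hat w}$ have the same greedy policies.
\qed

\medskip
Let $\mathrm{LP}(p)$ denote problem~\eqref{eq:blp} with the kernel $p$ fixed. The next lemma also appears within the proof of Theorem~7 of \citet{LWY24}.

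\begin{lem}\label{lem:kkt}
If $w$ solves $\mathrm{LP}(p)$ and each $p_{sa}$ minimizes the expectation of $v_w$ over the polytope $\cP(s,a)$, then $(w,p)$ is a stationary point of~\eqref{eq:blp}.
\end{lem}

\noindent\textbf{Proof.}
Optimal dual multipliers $\lambda_{sa}\ge0$ of $\mathrm{LP}(p)$ satisfy the stationarity conditions in $w$ and complementary slackness for the Bellman constraints. The vector $p_{sa}$ enters the Lagrangian through the term $\gamma\lambda_{sa}p_{sa}^\top v_w$, which it minimizes over $\cP(s,a)$. LP duality therefore supplies the multipliers for the constraints that define $\cP(s,a)$.
\qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:kkt}.}
Set $w^0=\hat w$. Given feasible weights $w^t$, let $p^t_{sa}$ be a vertex of $\cP(s,a)$ that minimizes the expectation of $v_{w^t}$. Then $w^t$ is feasible in $\mathrm{LP}(p^t)$, whose value is at least $F^\star$. If $w^t$ is optimal in this LP, we stop, and Lemma~\ref{lem:kkt} applies. Otherwise, let $w^{t+1}$ be an optimal solution. The values $F(w^{t+1})$ decrease strictly, and each is determined by one of finitely many vertex kernels. The process therefore stops, with an objective value of at most $F(\hat w)$.
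\qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:factored}.}
Only the computation of $Q_{v_w}(s,a)$ changes. The expectation of $v_w$ under a product distribution is linear in each marginal, so it is minimized by a choice of one vertex per marginal (see also \citealp[Theorem~1]{SAP26}). As a function of the vertex indices, this expectation is a sum of $K$ tables with scopes $\mathcal{N}_1,\ldots,\mathcal{N}_K$ and at most $\Gamma$ entries each. The dynamic program from the proof of Proposition~\ref{prop:milp} minimizes it in time polynomial in $\Lambda$ and $\Gamma$.
\qed

\section*{E-Companion B: Proofs of the Lower Bounds}

From here on, $n\ge2$ denotes the length of bit strings. For a circuit $\psi:\B^n\times\B^n\to\B$, we call $x$ a \emph{solution} if $\psi(x,y)=1$ for all $y$. Deciding whether a solution exists is $\Sigma_2^p$-complete, and one NP query verifies a proposed solution.

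Our RFMDPs have a sub-state called the \emph{mode}, which takes polynomially many values. Every bit that they store is a sub-state of its own. Unless we state otherwise, sub-states keep their values and rewards are zero. The mode $\mathsf{sink}$ is absorbing. When nature chooses among several values or distributions of a sub-state, the marginal ambiguity set is their convex hull. Rewards and marginal sets will be selected from lists of polynomial length by polynomial-time functions of $(s,a)$. We take the binary digits of the list indices as features. All tables then have polynomial size, and the circuit that computes $\phi$ provides its mixed-integer representation. With one exception that we point out, at most one sub-state moves non-deterministically in each step, so that the two types of ambiguity sets coincide.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:exponents}.}
Given $\psi$, let $z$ be its lexicographically first solution, or the zero vector if there is none. The statement $z_i=\sigma$ is decidable in polynomial space. By the PSPACE-completeness of quantified Boolean formulas, we can construct in polynomial time prenex formulas $\Theta_{i\sigma}$, $i\in[n]$ and $\sigma\in\B$, such that $\Theta_{i\sigma}$ is true if and only if $z_i=\sigma$. After padding, each formula has $m$ variables. We set $\gamma=1-1/H$ for an integer $H$ chosen below.

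\textbf{States and Actions.} A state consists of a mode in $[n]\cup\{\mathsf N,\mathsf D,\mathsf{sink}\}$, a counter $k\in\{0,\ldots,m\}$, and strings $x,y\in\B^n$ and $\omega\in\B^m$. The actions are $0,\ldots,n$. The initial state is any fixed state in mode $\mathsf{sink}$.

\textbf{Transitions and Rewards.}
\begin{itemize}
\item Mode $i\in[n]$ plays the formula game of $\Theta_{ix_i}$ repeatedly. If $k<m$, the bit $\omega_{k+1}$ is chosen by the decision maker if it is existentially quantified and by nature otherwise, and $k$ is incremented. If $k=m$, the counter is reset to $0$. The reward is then $\kappa$ if $\omega$ satisfies the quantifier-free part and $-\kappa$ otherwise, where $\kappa=(1-\gamma^{m+1})/\gamma^m$.
\item Modes $\mathsf N$ and $\mathsf D$ move to $\mathsf{sink}$ if $\psi(x,y)=1$.
\item If $\psi(x,y)=0$, mode $\mathsf N$ earns $\gamma$, sets $k=0$ and moves to a mode $i\in[n]$ chosen by nature.
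\item If $\psi(x,y)=0$, action $0$ in mode $\mathsf D$ earns $-\gamma/2$ and leaves the state unchanged. Action $i\in[n]$ earns $-\gamma$, flips $x_i$, sets $k=0$ and moves to mode $i$.
\end{itemize}

\textbf{Basis.} We use $\nu_0\equiv1$ and $\nu_i=\mathbf{1}[\text{mode}=i]\cdot(2x_i-1)$, $i\in[n]$. Distinct scopes intersect at most in the mode, so the RIP holds.

\textbf{Parameters.} We may assume that $g\ge2$. Set $\epsilon=1/8$ and choose $H$ with $H^\xi\ge24(m+1)g(\Lambda)$. Since $\Lambda$ is polynomial in $|\psi|$ and $\log H$, an $H$ that is polynomial in $|\psi|$ suffices. We have $H\ge48(m+1)$, and hence $\gamma^m\ge1/2$ and $\kappa\le2(m+1)/H$.

Suppose that $\psi$ has a solution. In mode $i$, let $\tau=1$ if $x_i=z_i$ and $\tau=-1$ otherwise. Let $\chi=1$ if $\Theta_{ix_i}$ is true after its first $k$ variables are fixed to $\omega_1,\ldots,\omega_k$, and $\chi=-1$ otherwise. The function $\gamma^{m-k}\kappa\chi+\gamma^{m+1-k}\tau$ equals $\tau$ at $k=0$. It therefore satisfies the Bellman equation in mode $i$ and coincides there with $V^\star$. It differs from $\tau$ by at most $\kappa+1-\gamma^{m+1}\le3(m+1)/H$.

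If $\psi(x,y)=0$, then $x_i\ne z_i$ for some $i$. Such a state has the value $\gamma-\gamma=0$ in mode $\mathsf N$. In mode $\mathsf D$, its value $V$ solves $V=\max\{0,-\gamma/2+\gamma V\}$, so $V=0$. Thus $V^\star$ vanishes in the modes $\mathsf N$, $\mathsf D$ and $\mathsf{sink}$. The weights $w_0=0$ and $w_i=2z_i-1$ now show that $\eta\le3(m+1)/H$. Consequently,
\[
g(\Lambda)\,\eta\le H^{\xi-1}/8\qquad\text{and}\qquad F^\star\le2\eta H\le H/8.
\]
The three requirements therefore imply, respectively,
\begin{equation}\label{eq:three}
\nrm{v_w-V^\star}\le\frac14,\qquad F(w)\le\frac H4+\frac18,\qquad\nrm{V^\star-V^\pi}\le\frac H8+\frac18.
\end{equation}

Given weights $w$, define $x\in\B^n$ by $x_i=\mathbf{1}[w_i\ge0]$. In mode $i$, the function $v_w$ equals $w_0+|w_i|$ at this $x$, and it equals $w_0-|w_i|$ after $x_i$ is flipped. Assume that $x$ is not a solution, and fix $y$ with $\psi(x,y)=0$. We show that each requirement fails.
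\begin{enumerate}
\item[\emph{(i)}] Choose $i$ with $x_i\ne z_i$. In mode $i$ with $k=0$, the function $V^\star$ equals $-1$ at $x$ and $1$ after the flip. Hence $\nrm{v_w-V^\star}\ge1$.
\item[\emph{(ii)}] Feasibility in mode $\mathsf N$ at $(x,y)$ requires $w_0\ge\gamma+\gamma w_0$. Hence $F(w)=w_0\ge H-1$.
\item[\emph{(iii)}] In mode $\mathsf D$ at $(x,y)$, action $0$ has the $Q_{v_w}$-value $-\gamma/2+\gamma w_0$, while all other actions have at most $-\gamma+\gamma w_0$. Every greedy policy stays in this state forever and loses $(H-1)/2$.
\end{enumerate}
Each conclusion contradicts the corresponding bound in~\eqref{eq:three}. A successful run of the algorithm thus yields a solution $x$ whenever one exists. Verifying $x$ with an NP query decides the $\Sigma_2^p$-complete problem in $\mathrm{BPP}^{\mathrm{NP}}$.
\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:assumptions}.}
All three statements use one construction whose value function encodes a string $z\in\B^n$. This string enters the analysis only. Set
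\[
\gamma=1-\frac1{4n(n+2)},\qquad p_0=\frac1{2n\gamma^{n+2}},\qquad p_1=1-(2n-1)p_0.
\]
Bernoulli's inequality gives $\gamma^{n+2}\ge1-1/(4n)$, which implies $p_1\ge1/(4n)$. A \emph{literal} is a pair $\ell=(i,\sigma)\in[n]\times\B$. We write $\ell(x)=\mathbf{1}[x_i=\sigma]$ and $\bar\ell(x)=1-\ell(x)$.

\textbf{States and Actions.} A state consists of strings $x,x'\in\B^n$ and a mode. The modes are $\mathsf{sink}$ and, for every literal $\ell$, the modes $(\ell,k)$ with $0\le k\le n$ as well as $(\ell,j,\wedge)$ and $(\ell,j,\vee)$ with $j\in[n]$. There are $n$ actions, which suffices for the choices below.

\textbf{Transitions and Rewards.}
\begin{itemize}
\item In mode $(\ell,k)$ with $k<n$, the decision maker chooses $x_{k+1}$, nature chooses $x'_{k+1}$, and the next mode is $(\ell,k+1)$.
\item In mode $(\ell,j,\wedge)$, nature chooses the next mode from $(\ell,0)$ and $((j,x_j),0)$.
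\item In mode $(\ell,j,\vee)$, the decision maker chooses the next mode from $(\ell,0)$ and $((j,1-x'_j),0)$.
\item In mode $(\ell,n)$, one of the $2n$ modes $(\ell,j,\wedge)$ and $(\ell,j,\vee)$ is discarded. Each of the others is entered with probability $p_0$, and $\mathsf{sink}$ is entered with probability $p_1$. Under \emph{Rule~I}, the decision maker discards an $\wedge$-mode and the reward is $-1/(2n)$. Under \emph{Rule~II}, nature discards an $\vee$-mode and the reward is $1/(2n)$. We specify below which rule applies in which state.
\end{itemize}

\textbf{Basis.} We use the mode indicators and their products with single bits. This basis has the RIP, and it spans all functions that are affine in the bits for each mode.

\textbf{Value Function.} Let $f_j=\ell(z)\mathbf{1}[x_j=z_j]$ and $f'_j=\bar\ell(z)\mathbf{1}[x'_j=z_j]$. Define $V=0$ in mode $\mathsf{sink}$ and
\[
V=\begin{cases}
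\displaystyle\frac{\gamma^{n-k}}n\Big[(n-k)(2\ell(z)-1)+\sum_{j\le k}(f_j-f'_j)\Big]&\text{in mode }(\ell,k),\\
\gamma^{n+1}(2f_j-1)&\text{in mode }(\ell,j,\wedge),\\[1mm]
\gamma^{n+1}(1-2f'_j)&\text{in mode }(\ell,j,\vee).
\end{cases}
\]
The function $V$ lies in the span of the basis, and it equals $\gamma^n(2\ell(z)-1)$ in mode $(\ell,0)$.

In mode $(\ell,k)$ with $k<n$, choosing the bit $z_{k+1}$ is optimal for both players. It gives $f_{k+1}-f'_{k+1}=2\ell(z)-1$, and hence $TV=V$. In the $\wedge$-modes and $\vee$-modes, $TV=V$ follows from
\[
f_j=\min\{\ell(z),\mathbf{1}[x_j=z_j]\}\qquad\text{and}\qquad1-f'_j=\max\{\ell(z),\mathbf{1}[x'_j\ne z_j]\}.
\]
Now consider mode $(\ell,n)$, and note that $\gamma p_0\gamma^{n+1}=1/(2n)$. Under Rule~I, discarding index $j_0$ gives the one-step value
\[
-\frac1{2n}+\frac1{2n}\Big[\sum_{j\ne j_0}(2f_j-1)+\sum_{j}(1-2f'_j)\Big]\;=\;V-\frac{f_{j_0}}n.
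\]
Under Rule~II, the same computation gives $V+f'_{j_0}/n$. Optimizing over $j_0$, we obtain
\begin{equation}\label{eq:defect}
TV-V=\begin{cases}
-\ell(x)\,\mathbf{1}[x=z]/n&\text{under Rule I},\\
\phantom{-}\bar\ell(x')\,\mathbf{1}[x'=z]/n&\text{under Rule II}.
\end{cases}
\end{equation}
For each statement we will cancel this remaining defect without knowing $z$. Then $V^\star=V$ and $\eta=0$. If the initial state has mode $((i,1),0)$, then $q^\top V^\star=\gamma^n(2z_i-1)$ with $\gamma^n\ge7/8$. Solving $n$ realizable value problems therefore recovers $z$.

In view of statement \emph{(iii)}, let $z$ be the minimum of the given order $\prec$. We use Rule~I if $\ell(x)=0$, and we use Rule~II if $\ell(x)=\ell(x')=1$. In the remaining case we have $x\ne x'$. We then use Rule~I if $x'\prec x$, which implies $x\ne z$, and Rule~II if $x\prec x'$, which implies $x'\ne z$. The defect~\eqref{eq:defect} vanishes in every case. The reduction is deterministic, which proves \emph{(iii)}.

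For the other two statements, assume first that $z$ is the unique solution of a circuit $\psi$, so that $\min_y\psi(x,y)=\mathbf{1}[x=z]$ for all $x$.

As for statement \emph{(i)}, we always use Rule~II and append a string $y\in\B^n$ to each action. Its only effect is an additional reward of $-\bar\ell(x')\psi(x',y)/n$ in mode $(\ell,n)$. The maximum of this reward over $y$ cancels~\eqref{eq:defect}.

As for statement \emph{(ii)}, we always use Rule~I. We assume that the gates of $\psi$ have fan-in at most two, and we add bits $\omega$ that hold a string $y$ and one value for each gate. Let $\iota(x,\omega)$ be the number of gates whose values are inconsistent with their inputs, plus the value of the output gate. Then $\iota(x,\omega)=0$ precisely if $\omega$ is a correct evaluation with output $0$, and every correct evaluation has $\iota\le1$. Hence $\min_\omega\iota(x,\omega)=\mathbf{1}[x=z]$.

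We add a mode $\mathsf{check}$ that earns $\iota(x,\omega)/(n\gamma p_1)$ and moves to $\mathsf{sink}$, and we let $V$ equal this reward there. In mode $(\ell,n)$, nature now chooses all bits of $\omega$. If $\ell(x)=1$, the probability $p_1$ is redirected from $\mathsf{sink}$ to $\mathsf{check}$. This is the one step in which several sub-states move non-deterministically. Once the action is taken, the distribution of the next mode is fixed, and $V$ depends on $\omega$ only in mode $\mathsf{check}$. Under both types of ambiguity sets, it is therefore optimal for nature to choose a minimizer of $\iota(x,\cdot)$. This adds $\ell(x)\mathbf{1}[x=z]/n$ to $TV$ and cancels~\eqref{eq:defect}. The function $V$ is spanned by the products of a mode indicator with at most three bits, whose scopes have cardinality at most $4$.

It remains to remove the uniqueness assumption. \citet{VV86} show how to draw random affine equations modulo $2$ that, for any non-empty subset of $\B^n$, are satisfied by exactly one of its elements with probability $\Omega(1/n)$. We conjoin $\psi$ with such equations in $x$ and recover a string $z$ as above, using majority votes to amplify the success probability. We stop the algorithm at its polynomial time bound, since the promise may fail. We accept only if an NP query confirms that $z$ is a solution of $\psi$. Repeating this $\mathcal{O}(n)$ times decides the existence of a solution in $\mathrm{BPP}^{\mathrm{NP}}$, which proves \emph{(i)} and \emph{(ii)}.
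\qed

\end{document}
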